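# One Extra Eigenvalue Suffices for the Rayleigh–Ritz Least Squares Recovery of Symmetric Mean-Zero Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares inverse eigenvalue problem that arises from Hald's Rayleigh–Ritz discretization of the inverse Sturm–Liouville problem. Here $l$ Fourier coefficients are fitted to $n$ eigenvalues by means of a matrix of order $n$. Let the potential be real, symmetric and square-integrable, with mean zero and of any size. We prove that if $l\le n-1$ and $l\to\infty$, then all global minimizers converge to the potential in $L^2$. They are Lipschitz stable under small data errors, with a constant depending only on the potential. No bound on the unknowns is imposed. The condition $l\le n-1$ is sharp: for $l=n$ and every such potential, the discrete problem has, for all large $n$, one convergent solution and at least one other exact solution, whose norm tends to infinity.

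## 1 Introduction

The symmetric inverse Sturm–Liouville problem asks for a real potential $q(x)=q(\pi-x)$, given the eigenvalues $\lambda_1(q)<\lambda_2(q)<\cdots$ of
$$-y''+qy=\lambda y,\qquad y(0)=y(\pi)=0 .$$
We assume throughout that $q\in L^2(0,\pi)$ has mean zero. Then $q=q_{\hat c}$ for some $\hat c\in\ell^2$, where
$$q_c(x):=2\sum_{p\ge1}c_p\cos 2px .$$
In the basis $e_j=\sqrt{2/\pi}\,\sin jx$, the operator $-d^2/dx^2+q_c$ has the matrix $D+V$, with $D=\operatorname{diag}(j^2)$ and
$$V_{ij}=\begin{cases}c_{|i-j|/2}-c_{(i+j)/2},& i-j\text{ even},\\ 0,& i-j\text{ odd},\end{cases}\qquad c_0:=0. \tag{1.1}$$
Let $A(c)$ be the leading $n\times n$ block of $D+V$. It depends only on $c_1,\dots,c_n$. Let $\mu(c)=(\mu_1(c),\dots,\mu_n(c))$ be its eigenvalues in increasing order. We consider the following least squares inverse eigenvalue problem.

**LSIEP.** *Given $l\le n$ and $\lambda_1^*\le\cdots\le\lambda_n^*$, find $c\in\mathbb R^l$ minimizing*
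$$f(c):=\frac12\sum_{j=1}^n\big(\mu_j(c)-\lambda_j^*\big)^2 .$$

This is an instance of the problem of Chen and Chu [3]. Yao, Bai, Jin and Zhao [13, Example 4.2] use it to test a Riemannian Gauss–Newton method. Their theory concerns stationary points and local rates. Their experiments, all with $l<n$, recover the coefficients that generated the data. This raises two questions. Does a good fit identify the potential? Does it matter that $l<n$?

The closest earlier result is due to Hald [4], who introduced the method with $l=n$. He proved convergence and stability of a small discrete solution when the eigenvalues are sufficiently close to $j^2$, that is, for small potentials. Related matrix methods are surveyed in [1]. Reconstruction methods that work with the differential equation itself are given in [2, 5, 11], and uniform stability of the continuous problem is proved in [6, 12]. These results do not control the minimizers of $f$. A minimizer ranges over all of $\mathbb R^l$, and when $c$ is large the eigenvalues of $A(c)$ need not approximate those of $q_c$.

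In this paper we answer both questions, for every $q$ as above and all sufficiently large $l$. If $l\le n-1$, every sufficiently good fit is close to $\hat c$. If $l=n$, Hald's convergent solution exists without any smallness assumption, but it is always accompanied by a divergent exact solution.

The main step is a bound on $\|c\|$ that does not depend on $n$. Its starting point is a variational argument in the spirit of Ambarzumyan's theorem. We then use a sum rule, proved below by the classical technique of interpolation at the Dirichlet eigenvalues (cf. [9], and [7] for sum rules on the half-line). The idea of separating frequencies by evaluating a spectral quantity at several negative energies comes from Killip, Vişan and Zhang [8].

We use the following notation. We embed $\mathbb R^l$ in $\ell^2$ by appending zeros. The symbol $\|\cdot\|$ denotes the $\ell^2$, $L^2$ or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $L(v)$ for the Dirichlet operator $-d^2/dx^2+v$ and $\lambda_j(v)$ for its eigenvalues. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$. We always put $M:=\|c\|$, so that
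$$\|Ve_j\|\le 2M\quad(j\ge1),\qquad \|q_c\|_\infty\le2\sqrt n\,M\quad(c\in\mathbb R^n). \tag{1.2}$$

Section 2 states the main results and section 3 proves them. Section 4 gives two examples, and section 5 concludes.

## 2 Main results

Fix $\hat c\in\ell^2$ and $q=q_{\hat c}$. Put
$$\hat c^{[l]}:=(\hat c_1,\dots,\hat c_l),\qquad \tau_l:=\|\hat c-\hat c^{[l]}\|,\qquad \operatorname{res}_n(c):=\Big(\sum_{j=1}^n(\mu_j(c)-\lambda_j(q))^2\Big)^{1/2}.$$
Note that $\|q_c-q\|=\sqrt{2\pi}\,\|c-\hat c\|$. The LSIEP always has a global minimizer, because $\|\mu(c)\|=\|A(c)\|_F$ and $A(c)_{jj}=j^2-c_j$.

**Theorem 2.1.** *There are positive constants $\epsilon_0$, $C$ and $l_0$, depending only on $q$, such that the following hold whenever $l_0\le l\le n-1$.*

1. *If $c,c'\in\mathbb R^{n-1}$ satisfy $\operatorname{res}_n(c)\le\epsilon_0$ and $\operatorname{res}_n(c')\le\epsilon_0$, then $\|c-c'\|\le C\|\mu(c)-\mu(c')\|$.*
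2. *If $\epsilon:=\big(\sum_{j\le n}(\lambda_j^*-\lambda_j(q))^2\big)^{1/2}\le\epsilon_0/3$, then every global minimizer $c$ of the LSIEP satisfies*
$$\|c-\hat c\|\le C\Big(\tau_l+\frac{\log n}{n}+\epsilon\Big).$$
3. *If $\lambda^*=\mu(\hat c^{[l]})$, then $\hat c^{[l]}$ is the only global minimizer.*

The next theorem shows that $l\le n-1$ cannot be relaxed for any potential.

**Theorem 2.2.** *There are a ball $\mathcal B\subset\ell^2$ centered at $\hat c$ and a constant $C$, depending only on $q$, with the following property. For all sufficiently large $n$, the system*
$$\mu_j(c)=\lambda_j(q)\quad(j=1,\dots,n),\qquad c\in\mathbb R^n, \tag{2.1}$$
*has exactly one solution in $\mathcal B$, and this solution satisfies $\|c-\hat c\|\le C(\tau_n+n^{-1}\log n)$. The system also has solutions outside $\mathcal B$, and the infimum of their norms tends to infinity with $n$.*

## 3 Convergence Analysis

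In sections 3.1–3.4 we show that $M$ is bounded under the following hypothesis on $c$ and $\mu_j=\mu_j(c)$:
$$c\in\mathbb R^{n-1},\qquad \sum_{j\le n}(\mu_j-j^2)^2\le\rho^2,\qquad \min_{j<n}(\mu_{j+1}-\mu_j)\ge\gamma,\qquad \mu_n\le n^2+\beta^2. \tag{H}$$
Here $\rho,\gamma>0$ are arbitrary. In these sections, implied constants depend only on $\rho$ and $\gamma$. The number $\beta\in(0,1]$ is small in terms of $\rho,\gamma$, and $n$ is large in terms of $\rho,\gamma,\beta$.

### 3.1 Coefficient bounds

The extra eigenvalue enters through the following lemma. Since $c_n=0$, the last diagonal entry of $A(c)$ nearly equals its largest eigenvalue. This forces the sequence $c$ to be nearly palindromic.

**Lemma 3.1.** *Assume (H), and let $w_p:=c_p-c_{n-p}$. For $1\le t<n$,*
$$\sum_{p\le t}w_p^2\lesssim\beta^2nt,\qquad\quad \sum_{p\le t}(c_p^2+c_{n-p}^2)\lesssim\beta n^{3/2}t. \tag{3.1}$$

**Proof.** For $1\le t\le n$, put $S_t:=\sum_{j>n-t}c_j=\sum_{1\le p<t}c_{n-p}$. The diagonal $(j^2-c_j)$ of $A(c)$ is majorized by its spectrum. Applied to the first $t-1$ and the last $t$ diagonal entries, this gives $\sum_{p<t}c_p\le\rho t$ and $S_t\ge-\rho t$. Since $S_t=\sum_{p<t}(c_p-w_p)$, we get
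$$|S_t|\le\rho t+\sum_{p<t}|w_p|. \tag{3.2}$$

Let $A_t$ be the trailing $t\times t$ block of $A(c)$, with eigenvalues $\nu_{n-t+1}\le\cdots\le\nu_n$. Interlacing gives $\nu_j\le\mu_j$, and taking traces gives $\sum(\mu_j-\nu_j)\le\rho t+S_t$. Hence
$$\sum_{j=n-t+1}^n|\nu_j-j^2|\le2\rho t+|S_t|. \tag{3.3}$$
The matrix $E_t:=\mu_nI-A_t$ is positive semidefinite, and its last diagonal entry is at most $\beta^2$. Its last column contains $-w_p$ for each $p$ with $2p<t$. From $E_t^2\preceq\|E_t\|E_t$ we obtain
$$\sum_{2p<t}w_p^2\le\beta^2\|E_t\|. \tag{3.4}$$

Take $t=n$. Since $\|E_n\|\le2n^2$ and $w_{n-p}=-w_p$, we get $\|w\|\le2\beta n$. Then (3.2) and (3.3) give $\|E_t\|\lesssim nt$ for every $t$. Together with (3.4) and the bound on $\|w\|$, this proves the first inequality in (3.1). Returning to (3.2), we find
$$|S_t|\lesssim\beta\sqrt n\,t. \tag{3.5}$$

Let $V_t$ be the block of $V$ corresponding to $A_t$. Computing $\|A_t-n^2I\|_F^2$ in two ways gives
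$$\|V_t\|_F^2=\sum_{j=n-t+1}^n\Big[(\nu_j-n^2)^2-(j^2-n^2)^2-2(n^2-j^2)c_j\Big]\lesssim\beta n^{3/2}t^2 .$$
Here we used (3.3), (3.5) and summation by parts.

Let $u\le n/3$. For $p\le u\le s<2u$, the block $V_{3u}$ has the entry $c_p-c_{n-s}$ at position $(n-s-p,\,n-s+p)$. The mean of $c_{n-s}$ over these $s$ is $\bar c=(S_{2u}-S_u)/u$, so $|\bar c|\lesssim\beta\sqrt n$. By Jensen's inequality,
$$\sum_{p\le u}(c_p-\bar c)^2\le u^{-1}\|V_{3u}\|_F^2\lesssim\beta n^{3/2}u .$$
Since $c_{n-p}=c_p-w_p$, the second inequality in (3.1) follows for $t\le n/3$.

Finally, let $u=\lfloor n/3\rfloor$. Every difference $c_p-c_{p'}$ with $p\le u<p'\le n-u$ is an entry of $V_n$. Therefore
$$u\sum_{u<p'\le n-u}c_{p'}^2\le2\|V_n\|_F^2+2n\sum_{p\le u}c_p^2\lesssim\beta n^{7/2}.$$
This covers the remaining $t$. ∎

Put $b_p:=(c_p^2+c_{n-p}^2)/n^2$ for $1\le p<n$. By (3.1), (1.2) and summation by parts,
$$M^2\lesssim\beta n^{5/2},\qquad \|q_c\|_\infty\lesssim n^{7/4},\qquad \sum_{p<n}b_p\phi(p)\lesssim\frac{\beta}{\sqrt n}\sum_{p<n}\phi(p) \tag{3.6}$$
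for every nonincreasing $\phi\ge0$.

### 3.2 Comparison with the differential operator

Our first comparison does not use (H), and its constants are absolute.

**Lemma 3.2.** *Let $c\in\mathbb R^n$, let $Z\ge0$ be continuous, and put $v=q_c+Z$.*

(a) *Suppose that $n^{-2}\sum_pc_p^2p^{-1/2}$ is sufficiently small, $k\le n$ and $\mu_k\le k^2+n$. Then*
$$\sum_{j\le k}|\lambda_j(v)-\mu_j|\lesssim\frac{M^2}{n}\log\frac{2n}{n+1-k}+n\|Z\|_{L^1}.$$

(b) *If $j>n$ and $\lambda_j(v)\ge j^2/4$, then*
$$|\lambda_j(v)-j^2|\lesssim\|Z\|_{L^1}+\frac{\|v\|}{j}\Big(\sum_{p\le n}\frac{c_p^2}{(j-p)^2}\Big)^{1/2}.$$

**Proof.** (a) Split the matrix after the index $n$:
$$L(q_c)=\begin{bmatrix}A&B\\B^T&D_2+T\end{bmatrix},\qquad D_2=\operatorname{diag}(i^2)_{i>n}.$$
Only the terms $c_{|i-j|/2}$ of (1.1) occur in $T$. Put $\tau=k^2+n$, so that $i^2-\tau\ge(i^2-k^2)/2$ for $i>n$. Then
$$\big\|(D_2-\tau)^{-1/2}T(D_2-\tau)^{-1/2}\big\|_F^2\lesssim\frac1{n^2}\sum_pc_p^2\sum_{x\ge1}\frac1{x(x+2p)}\lesssim\frac1{n^2}\sum_p\frac{c_p^2}{\sqrt p}.$$
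Hence $D_2+T-\tau\succeq\frac12(D_2-\tau)$. By (1.2), the matrix $G:=B(D_2+T-\tau)^{-1}B^T\succeq0$ satisfies
$$\operatorname{tr}G\lesssim\sum_{i>n}\frac{M^2}{i^2-k^2}\lesssim\frac{M^2}n\log\frac{2n}{n+1-k}.$$
Moreover, $L(v)\succeq L(q_c)\succeq(A-G)\oplus\tau I$. Let $Z_n$ be the leading block of the operator of multiplication by $Z$. By the min-max principle, for $j\le k$ both $\lambda_j(v)$ and $\mu_j$ lie between the $j$th eigenvalues of $A-G$ and $A+Z_n$. The sum in (a) is therefore at most $\operatorname{tr}G+\operatorname{tr}Z_n$, and $\operatorname{tr}Z_n\le n\|Z\|_{L^1}$.

(b) Let $s=\sqrt{\lambda_j(v)}\ge j/2$. The Prüfer angle of the eigenfunction satisfies $\vartheta'=s-s^{-1}v\sin^2\vartheta$, with $\vartheta(0)=0$ and $\vartheta(\pi)=j\pi$. Put $\psi=\vartheta-jx$. The function $\psi'$ has mean zero and differs from $-s^{-1}v\sin^2\vartheta$ by a constant. Thus $\|\psi'\|\le\|v\|/s$, and
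$$\pi s(s-j)=\int_0^\pi Z\sin^2\vartheta\,dx-\frac12\operatorname{Re}\int_0^\pi q_ce^{2\mathrm ijx}e^{2\mathrm i\psi}dx .$$
Let $U$ be the $\pi$-periodic primitive of $q_ce^{2\mathrm ijx}$ with mean zero. Then $\|U\|^2\lesssim\sum_{p\le n}c_p^2/(j-p)^2$. Integration by parts bounds the last integral by $2\|U\|\|\psi'\|$. Since $s+j\le3s$, the claim follows. ∎

For a potential $v$, let $\varphi(x,z)$ solve $-\varphi''+v\varphi=z\varphi$ with $\varphi(0)=0$ and $\varphi'(0)=1$. We recall the product formula [10, Chapter 2]
$$P(z):=\varphi(\pi,z)=\pi\prod_{j\ge1}\frac{\lambda_j(v)-z}{j^2}.$$
Put $\mu_j:=j^2$ for $j>n$, and define
$$t_k:=\max\{1,n+1-k\},\qquad
\eta_k:=\begin{cases}\dfrac{M^2}{n^2k}\Big(\min\{M^2/k^2,\,M^{2/3}\}+\log2k\Big),&k\le n/2,\\[2mm] \beta\,(t_k/n)^{1/4},&k>n/2.\end{cases}$$

**Lemma 3.3.** *Assume (H). Let $v=q_c+Z$, where $Z=0$ or $Z=2q_c^2/n^2$, and write $\lambda_k=\lambda_k(v)$. If $\eta_k$ is sufficiently small in terms of $\rho$ and $\gamma$, then*
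$$|\lambda_k-\mu_k|\lesssim k\eta_k,\qquad |P'(\lambda_k)|\gtrsim k^{-2}.$$

**Proof.** Let $L_0:=A(c)\oplus D_2$, whose eigenvalues are the $\mu_j$, and let $Y:=L(q_c)-L_0$. By (H), $|\mu_j-\mu_k|\ge2\gamma_1|j^2-k^2|$ for some $\gamma_1=\gamma_1(\rho,\gamma)>0$. Let $z$ lie on the circle $\Gamma=\{|z-\mu_k|=\gamma_1k\}$. Then
$$|\mu_j-z|\gtrsim k+|j^2-k^2|\gtrsim k+|\mu_j-k^2|\qquad(j\ge1).$$
Put $R:=|L_0-z|^{-1}$. In Steps 1–3 we prove
$$\operatorname{tr}(RYRY)+\operatorname{tr}(RZ)\lesssim\eta_k. \tag{3.7}$$

*Step 1: a diagonal bound for $R$.* Let $G_y:=|D-k^2-\mathrm iy|$. Suppose that $y_0\ge k$ satisfies
$$\big\|G_{y_0}^{-1/4}(L_0-D)G_{y_0}^{-3/4}\big\|_F^2\le\tfrac14. \tag{3.8}$$
The same inequality then holds for every $y\ge y_0$. We can write $L_0-k^2-\mathrm iy=G_y^{1/4}NG_y^{3/4}$, where $N$ is within $1/2$ of a unitary operator. Since $G_y\succeq yI$,
$$|L_0-k^2-\mathrm iy|^{-2}\preceq4y^{-1/2}G_y^{-3/2}\qquad(y\ge y_0).$$
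For real $x$ we have
$$\frac1{k+|x|}\lesssim\frac{y_0^2}{k(x^2+y_0^2)}+\int_{y_0}^\infty\frac{dy}{x^2+y^2}.$$
Substituting $L_0-k^2$ for $x$ gives $R\preceq C\operatorname{diag}(\omega_j)$, where
$$\omega_j:=\frac1k\Big(\frac{y_0}{y_0+|j^2-k^2|}\Big)^{3/2}+\frac1{y_0+|j^2-k^2|}.$$
The leading block of $Y$ vanishes, $R$ is block diagonal, and $\|Z\|_{L^1}\lesssim M^2/n^2$. Therefore
$$\operatorname{tr}(RYRY)\lesssim\sum_{i>n}\sum_{j\ge1}\frac{\omega_jV_{ij}^2}{|i^2-z|},\qquad \operatorname{tr}(RZ)\lesssim\frac{M^2}{n^2}\sum_j\omega_j. \tag{3.9}$$
For $y\ge k$, at most $Cy/(k+\sqrt y)$ indices $j$ satisfy $|j^2-k^2|\le y$. Summing dyadically gives
$$\sum_j\Big(\frac{y_0}{y_0+|j^2-k^2|}\Big)^{3/2}\lesssim\frac{y_0}{k+\sqrt{y_0}},\qquad \sum_j\omega_j\lesssim\frac1k\Big(\frac{y_0}{k+\sqrt{y_0}}+\log2k\Big). \tag{3.10}$$

*Step 2: the case $k\le n/2$.* By (1.2) and (3.10), the left side of (3.8) is at most $CM^2/\big(y_0(k+\sqrt{y_0})\big)$. So (3.8) holds for $y_0=k+C_1\min\{M^2/k,M^{4/3}\}$ with a large constant $C_1$. Since $|i^2-z|\gtrsim n^2$ for $i>n$, (3.7) follows from (1.2), (3.9) and (3.10).

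*Step 3: the case $k>n/2$.* Put $t=t_k$, $W=\sqrt t$ and $y_0=kW$. For every integer $d$, splitting the sum at $|x-d|=|d|/2$ gives
$$\sum_{x\in\mathbb Z}(W+|x|)^{-3/2}(W+|x-d|)^{-1/2}\lesssim W^{-1/2}(W+|d|)^{-1/2}.$$
We apply this along the diagonals $i-j=\pm2p$, which carry $c_p$. We also apply it along the antidiagonals $i+j=2(n-p)$, which carry $c_{n-p}$. Since $|n-p-k|\ge p/2$ for $p\ge2t$, the left side of (3.8) is
$$\lesssim\sum_p\frac{b_p}{\sqrt p}+\frac1W\sum_{p\le2t}b_p\lesssim\beta$$
by (3.6). Thus (3.8) holds, and (3.9) gives
$$\operatorname{tr}(RYRY)\lesssim\frac1{n^2}\sum_{i>n}\sum_j\frac{V_{ij}^2}{1+|i-k|}\left[\Big(\frac W{W+|j-k|}\Big)^{3/2}+\frac1{1+|j-k|}\right].$$

Fix one of the three lines $i-j=\pm2p$ and $i+j=2(n-p)$. Its points with $i>n$ satisfy $|i-k|+|j-k|\ge2p$ and $1+|i-k|\ge t$. We sum the factor multiplying $V_{ij}^2$ along this line.

- For the first term in brackets, the points with $|i-k|\ge p$ contribute $O(W/(t+p))$.
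- The other points exist only if $t\le p$, and they have $|j-k|\ge p$. They contribute $O\big((W/p)^{3/2}(p/t)^{1/2}\big)$, which is again $O(W/(t+p))$.
- The second term contributes at most $C\sum_{x\ge1}\big(x\max\{x,p\}\big)^{-1}\lesssim p^{-1}\log2p$.

Hence, by (3.6),
$$\operatorname{tr}(RYRY)\lesssim\sum_pb_p\Big(\frac{\sqrt t}{t+p}+\frac{\log2p}p\Big)\lesssim\frac\beta{\sqrt n}\Big(\sqrt t\log\frac{2n}t+\log^2n\Big)\lesssim\eta_k .$$
By (3.6), (3.9) and (3.10), also $\operatorname{tr}(RZ)\lesssim\beta n^{-1/2}(\sqrt t+\log n)\lesssim\eta_k$. This proves (3.7).

*Step 4: the perturbation determinant.* The operator $Y+Z$ is bounded and $(L_0-z)^{-1}$ is of trace class. We have
$$d(z):=\prod_j\frac{\lambda_j-z}{\mu_j-z}=\det\big(I+(Y+Z)(L_0-z)^{-1}\big),$$
because both sides have the same logarithmic derivative and tend to $1$ as $z\to-\infty$.

On $\Gamma$, write $(L_0-z)^{-1}=R^{1/2}\Theta R^{1/2}$ with $\Theta$ unitary. Then $d=\det(I+X)$, where $X=\Theta R^{1/2}(Y+Z)R^{1/2}$. The leading block and the diagonal of $Y$ vanish, so $\operatorname{tr}\big(Y(L_0-z)^{-1}\big)=0$. Thus (3.7) gives $|\operatorname{tr}X|+\|X\|_F^2\lesssim\eta_k$.

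In particular $\|X\|\le1/2$, so no operator $L_0+s(Y+Z)$ with $0\le s\le1$ has an eigenvalue on $\Gamma$. By continuity in $s$, $\lambda_k$ is the only eigenvalue of $L(v)$ inside $\Gamma$. The series for $\operatorname{tr}\log(I+X)$ defines a single-valued logarithm of $d$ on $\Gamma$, with $|\log d|\lesssim\eta_k$. Therefore
$$|\lambda_k-\mu_k|=\frac1{2\pi}\Big|\oint_\Gamma\log d(z)\,dz\Big|\lesssim k\eta_k .$$

The function $d_k(z):=d(z)(\mu_k-z)/(\lambda_k-z)$ is holomorphic and has no zeros inside $\Gamma$. On $\Gamma$ we have $|d_k|\ge1/4$, so $|d_k(\lambda_k)|\ge1/4$. Using $\prod_{j\ne k}|j^2-k^2|/j^2=1/2$, we obtain
$$|P'(\lambda_k)|=\frac{\pi|d_k(\lambda_k)|}{2k^2}\prod_{j\ne k}(1+x_j),\qquad x_j:=\frac{(\mu_j-j^2)-(\lambda_k-k^2)}{j^2-k^2}.$$
Here $1+x_j\ge\gamma_1$ and $|\lambda_k-k^2|\lesssim k$, so $\sum x_j^2\lesssim1$. The identity $\sum_{j\ne k}(j^2-k^2)^{-1}=3/(4k^2)$ gives $|\sum x_j|\lesssim1$. Hence the product is bounded below by a positive constant. ∎

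We record two consequences for the potentials of Lemma 3.3. Suppose that $\theta$ is small and $\eta_k\lesssim\theta(t_k/n)^{1/4}$ for all $k\ge k_0$. Group the indices according to $t\le t_k<2t$, where $t\le n$ is a power of $2$. In each group, bound the largest error by Lemma 3.3 and the sum of the errors by Lemma 3.2(a), which applies by (3.6). This gives
$$\sum_{k_0\le k\le n}(\lambda_k-\mu_k)^2\lesssim\sum_tn\theta\Big(\frac tn\Big)^{1/4}\frac{M^2}n\log\frac{2n}t\lesssim\theta M^2. \tag{3.11}$$
Next, (3.6) gives $\|Z\|\lesssim n^{-1/4}M$, and $\lambda_k\ge k^2/4$ for $k>n$. By Lemma 3.2(b), there are numbers $a_k$ such that
$$|\lambda_k-k^2|\lesssim\|Z\|_{L^1}+a_k\quad(k>n),\qquad \sum_{k>n}a_k^2\lesssim M^2\sum_p\frac{b_p}p\lesssim\beta M^2. \tag{3.12}$$

### 3.3 A sum rule

Let $v=v_0+2\sum_{p\ge1}v_p\cos2px$ be a real trigonometric polynomial, and write $\lambda_j=\lambda_j(v)$. Define
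$$r_j:=\frac{1-(-1)^j\cos\pi\sqrt{\lambda_j}}{|P'(\lambda_j)|},\qquad \Phi(\kappa):=\sum_{j\ge1}\frac{\kappa^2r_j}{\lambda_j+\kappa^2}.$$
Clearly $r_j\ge0$ if $\lambda_j\ge0$. The numerator equals $1-\cos\pi(\sqrt{\lambda_j}-j)$. Hence, if $\lambda_j\ge-C$ and $|P'(\lambda_j)|\gtrsim j^{-2}$, then
$$|r_j|\lesssim(\lambda_j-j^2)^2. \tag{3.13}$$

**Lemma 3.4.** *There is an absolute constant $\theta_0>0$ with the following property. If $\kappa\ge1$, $0<\theta\le\theta_0$, $\|v\|\le N\le\theta\kappa^{3/2}$ and $\sqrt\kappa\,|v_0|\le\theta N$, then*
$$\Phi(\kappa)=\frac\pi4\sum_{p\ge1}\frac{\kappa^2v_p^2}{p^2+\kappa^2}+O(\theta N^2). \tag{3.14}$$
*In particular, every such polynomial with $v_0=0$ satisfies*
$$\sum_{j\ge1}r_j=\frac\pi4\sum_{p\ge1}v_p^2. \tag{3.15}$$

**Proof.** Put $g(z):=\big(\varphi'(\pi,z)-\cos\pi\sqrt z\big)/P(z)$. The symmetry of $v$ gives $\varphi'(\pi,\lambda_j)=(-1)^j$, and $P'(\lambda_j)$ has the sign $(-1)^j$. So the residue of $g$ at $\lambda_j$ is $r_j$. Up to errors $O(|z|^{-1}e^{\pi|\operatorname{Im}\sqrt z|})$, we have the standard expansions
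$$P(z)\approx\frac{\sin\pi\sqrt z}{\sqrt z},\qquad \varphi'(\pi,z)\approx\cos\pi\sqrt z+\frac{\pi v_0}2\,\frac{\sin\pi\sqrt z}{\sqrt z}.$$
Thus $g\to\pi v_0/2$ uniformly on the circles $|z|=(J+\frac12)^2$ as the integer $J$ tends to infinity. By the residue theorem, the series for $\Phi$ converges whenever $P(-\kappa^2)\ne0$, and
$$\Phi(\kappa)=\kappa^2\big(\tfrac\pi2v_0-g(-\kappa^2)\big). \tag{3.16}$$

To evaluate $g(-\kappa^2)$, we seek a real $\pi$-periodic solution of $u'+2\kappa u+u^2=v$. On periodic functions, the operator $T=(d/dx+2\kappa)^{-1}$ satisfies $\|T\phi\|\le\|\phi\|/(2\kappa)$ and $\|T\phi\|_\infty\lesssim\kappa^{-1/2}\|\phi\|$. Put $\xi=N\kappa^{-3/2}\le\theta$. For small $\theta_0$, the map $\phi\mapsto v-(T\phi)^2$ is a contraction of the ball $\|\phi\|\le2N$. Its fixed point gives a solution $u=T\phi$, with $\|\phi-v\|\lesssim\xi N$.

Write $\langle\cdot\rangle$ for the mean value and $u_0=\langle u\rangle$. Averaging the equation and using Parseval's identity, we get
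$$2\kappa u_0=v_0-\langle u^2\rangle,\qquad \kappa^2\langle u^2\rangle=\frac{v_0^2}4+\frac12\sum_{p\ge1}\frac{\kappa^2v_p^2}{p^2+\kappa^2}+O(\xi N^2).$$
We also have $|u_0|+|u(0)|/\kappa\lesssim\xi$.

The function $y(x)=\exp(\kappa x+\int_0^xu)$ solves $-y''+vy=-\kappa^2y$, and so does $y(-x)$. Hence
$$\varphi(x,-\kappa^2)=\frac{y(x)-y(-x)}{2(\kappa+u(0))}.$$
It follows that
$$g(-\kappa^2)=(\kappa+u(0))\,\frac{\cosh\pi(\kappa+u_0)-\cosh\pi\kappa}{\sinh\pi(\kappa+u_0)}=\frac\pi2\big(v_0-\langle u^2\rangle\big)\big(1+O(\xi)\big).$$
Insert this in (3.16). Since $\xi\kappa^2|v_0|\le\theta N^2$ and $v_0^2\le\theta^2N^2$, we obtain (3.14).

If $v_0=0$, let $\kappa\to\infty$ with $N$ fixed and $\theta=N\kappa^{-3/2}$. All but finitely many $r_j$ are nonnegative, so monotone convergence gives (3.15). ∎

### 3.4 Global bound

We can now bound $c$ independently of $n$.

**Theorem 3.5.** *For all $\rho,\gamma>0$ there are positive constants $\beta$, $C$ and $n_0$ such that (H) and $n\ge n_0$ imply*
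$$\|c\|^2\le C\sum_{j\le n}(\mu_j(c)-j^2)^2 .$$

**Proof.** We choose a small $\theta>0$ in terms of $\rho,\gamma$, then $\beta$ much smaller than $\theta$, and finally $n_0$.

*Step 1: we show that $M^{4/3}\le\beta n$.* This is clear if $M<n^{2/3}$, so let $M\ge n^{2/3}$. Put
$$K:=\max\{M^{2/3},M^{4/3}n^{-2/3}\},\qquad k_0:=\lceil K/\theta\rceil,\qquad\kappa:=K/\theta^2 .$$
By (3.6), $K\lesssim\beta^{2/3}n$, so $k_0\le\kappa\le n/4$. For $k_0\le k\le n/2$,
$$\eta_k\le\theta^3+\theta M^{4/3}n^{-2}\log n\le\theta .$$
Thus Lemma 3.3 applies to every $k\ge k_0$, and (3.11) holds.

Take $Z=2q_c^2/n^2$. The purpose of this correction is to bound the spectrum from below. For $y\in H_0^1(0,\pi)$, write $y=y_1+y_2$, where $y_1$ is the projection of $y$ on $\operatorname{span}\{e_1,\dots,e_n\}$. Then
$$\langle L(q_c)y,y\rangle=\langle A(c)y_1,y_1\rangle+\|y_2'\|^2+2\int q_cyy_2-\int q_cy_2^2 .$$
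We have $2|q_cyy_2|\le Zy^2+\frac12n^2y_2^2$, $\|y_2'\|\ge n\|y_2\|$ and $\|q_c\|_\infty\le n^2/4$. Hence $L(q_c+Z)\succeq-\rho I$.

Let $r_k$ and $\Phi$ refer to the potential $q_c+Z+\rho$. Its eigenvalues $\tilde\lambda_k=\lambda_k(q_c+Z)+\rho$ are nonnegative, so every $r_k\ge0$. The shift by $\rho$ does not change the value of $P'$ at the eigenvalues. By Lemma 3.3 and (3.11)–(3.13),
$$\sum_{k\ge k_0}\frac{n^2r_k}{\tilde\lambda_k+n^2}\lesssim\theta M^2+n\Big(1+\frac{M^4}{n^4}\Big)\lesssim\theta M^2, \tag{3.17}$$
where we used $n^{4/3}\le M^2\lesssim n^{5/2}$.

This potential has norm $O(M)$ and mean $\rho+4M^2/n^2=o(M/\sqrt n)$. Its other Fourier coefficients differ from $c$ by $o(M)$ in $\ell^2$. Lemma 3.4, with $N$ a constant multiple of $M$, therefore gives
$$\Phi(s)=\frac\pi4\sum_p\frac{s^2c_p^2}{p^2+s^2}+O(\theta M^2)\qquad\text{for }s=\kappa\text{ and }s=n. \tag{3.18}$$
For $k<k_0$ we have $\tilde\lambda_k\le\tilde\lambda_{k_0}\lesssim\theta^2\kappa^2$, and so
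$$\frac{n^2}{\tilde\lambda_k+n^2}-\frac{\kappa^2}{\tilde\lambda_k+\kappa^2}\le\frac{\tilde\lambda_k}{\kappa^2}\cdot\frac{n^2}{\tilde\lambda_k+n^2}\lesssim\frac{\theta^2n^2}{\tilde\lambda_k+n^2}.$$
Since all $r_k\ge0$, this and (3.17) yield
$$\Phi(n)-\Phi(\kappa)\lesssim\theta^2\Phi(n)+\theta M^2\lesssim\theta M^2 .$$
In (3.18), the weight $n^2/(p^2+n^2)-\kappa^2/(p^2+\kappa^2)$ is nonnegative for all $p$, and it is at least $3/10$ for $2\kappa\le p\le n$. Hence
$$\sum_{p\ge2\kappa}c_p^2\lesssim\theta M^2 .$$

So most of the mass of $c$ lies at low frequencies. But $c$ is nearly palindromic. Since $n-2\kappa\ge2\kappa$, Lemma 3.1 gives
$$\sum_{p<2\kappa}c_p^2\le2\sum_{p<2\kappa}w_p^2+2\sum_{p\ge2\kappa}c_p^2\lesssim\beta^2n\kappa+\theta M^2 .$$
For small $\theta$, the last two inequalities imply $M^2\lesssim\beta^2n\kappa$. In particular $M\le n$, so $K=M^{2/3}$ and $M^{4/3}\lesssim\beta^2\theta^{-2}n$. For small $\beta$ this proves the claim.

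*Step 2.* Now take $Z=0$, and let $r_k$ refer to $q_c$. For $k\le n/2$, Step 1 gives $\eta_k\le(M^{8/3}+M^2)/n^2\lesssim\beta$. So Lemma 3.3 applies to every $k\ge1$, and (3.11) holds with $k_0=1$ and with $\beta$ in place of $\theta$. From (3.15) and (3.11)–(3.13),
$$\frac\pi4M^2=\sum_kr_k\lesssim\sum_k(\lambda_k(q_c)-k^2)^2\lesssim\sum_{k\le n}(\mu_k-k^2)^2+\beta M^2 .$$
For small $\beta$, the last term is absorbed by the left side. ∎

### 3.5 Local stability and convergence rate

Define $F(c):=(\lambda_j(q_c)-j^2)_{j\ge1}$. We use the following classical result [10, Chapters 3 and 6]: *$F:\ell^2\to\ell^2$ is real analytic and injective, and $F'(c)$ is boundedly invertible at every $c$.* The discrete counterpart of $F$ is the map $F_n:\ell^2\to\ell^2$ given by
$$F_n(c)_j:=\mu_j(c)-j^2\quad(j\le n),\qquad F_n(c)_j:=-c_j\quad(j>n).$$

**Lemma 3.6.** (a) *For each $M_0$ and all sufficiently large $n$,*
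$$\|F(c)-F_n(c)\|\le C(M_0)\,n^{-1}\log n\qquad(c\in\mathbb R^n,\ \|c\|\le M_0).$$

(b) *There are a ball $\mathcal B$ centered at $\hat c$ and constants $C,\delta>0$ such that the following hold for all sufficiently large $n$. On $\mathcal B$, the map $F_n$ is continuously differentiable with invertible derivative, and $\|c-c'\|\le C\|F_n(c)-F_n(c')\|$. The image $F_n(\mathcal B)$ contains the ball of radius $\delta$ about $F_n(\hat c)$.*

**Proof.** Let $\|c\|\le M_0$. By (1.2), $\|V(D-z)^{-1}\|_F\lesssim M_0/j$ on the circle $|z-j^2|=j/2$. Hence there is $j_0=j_0(M_0)$ such that, for $j_0\le j\le n$, the eigenvalue $\mu_j(c)$ is simple and $|\mu_j(c)-j^2|<j/2$. Part (a) now follows from Lemma 3.2 with $Z=0$ and $k=n$.

For (b), take $M_0=\|\hat c\|+1$. Let $x$ be a unit eigenvector for $\mu_j(c)$, and put $\psi_j=\sum_{i\le n}x_ie_i$. If $\mu_j(c)$ is simple, its derivative in the direction $h$ is $\int q_h\psi_j^2$. Note also that $\int q_he_j^2=-h_j$.

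Let $j_0\le j\le n$. We have $(i^2-\mu_j)x_i=-(Vx)_i$ for $i\le n$, and $\|Vx\|\le2M_0\|x\|_{\ell^1}$. By the Cauchy–Schwarz inequality,
$$\sum_{i\ne j}|x_i|\lesssim M_0\,j^{-1}\|x\|_{\ell^1}.$$
After increasing $j_0$, we get $\|\psi_j^2-e_j^2\|_\infty\lesssim M_0/j$. So the $j$th row of $F_n'(c)+I$ has norm $O(1/j)$, uniformly in $n$. For $j>n$ this row is zero.

Now fix $j$, and let $n\to\infty$ and $c\to\hat c$. The quadratic forms of $L(q_c)$ converge in norm on $H_0^1$, and $\lambda_j(q)$ is simple. The standard convergence of the Ritz method gives $\mu_j(c)\to\lambda_j(q)$. It also gives convergence of $\psi_j$ in $H_0^1$, up to sign, to the normalized eigenfunction of $q$. Thus all $\mu_j(c)$ are simple when $n$ is large and $c$ is near $\hat c$, and each row of $F_n'(c)$ tends to the corresponding row of $F'(\hat c)$. By dominated convergence,
$$\|F_n'(c)-F'(\hat c)\|_F\to0\qquad(n\to\infty,\ c\to\hat c).$$
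Choose $\mathcal B$ so that this norm is at most $\frac12\|F'(\hat c)^{-1}\|^{-1}$ on $\mathcal B$ for all large $n$. The mean value inequality and the contraction principle then give (b). ∎

We draw two conclusions. First, part (a) and the local Lipschitz continuity of $F$ give, for large $l\le n$,
$$\operatorname{res}_n(\hat c^{[l]})\le\|F_n(\hat c^{[l]})-F(\hat c)\|\le C(\tau_l+n^{-1}\log n). \tag{3.19}$$
Second, choose $\epsilon_1>0$ such that $F(\mathcal B)$ contains the ball of radius $2\epsilon_1$ about $F(\hat c)$. By part (a), $\|F(c)-F(\hat c)\|\le\operatorname{res}_n(c)+o(1)$ uniformly for $c\in\mathbb R^n$ with $\|c\|\le M_0$. Since $F$ is injective, for each $M_0$ and all large $n$ we have
$$c\in\mathbb R^n,\quad\|c\|\le M_0,\quad\operatorname{res}_n(c)\le\epsilon_1\quad\Longrightarrow\quad c\in\mathcal B. \tag{3.20}$$

**Proof of Theorem 2.1.** Put $\rho=\|F(\hat c)\|+1$ and $\gamma=\frac12\min_j(\lambda_{j+1}(q)-\lambda_j(q))$. Take $\beta$ from Theorem 3.5, and let
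$$\epsilon_0:=\min\{1,\ \epsilon_1,\ \gamma/2,\ \beta^2/2\}.$$
Since $F(\hat c)\in\ell^2$, we have $\lambda_n(q)-n^2\to0$. So for large $n$, every $c\in\mathbb R^{n-1}$ with $\operatorname{res}_n(c)\le\epsilon_0$ satisfies (H). Theorem 3.5 bounds its norm independently of $n$, and (3.20) puts it in $\mathcal B$. Part 1 now follows from Lemma 3.6(b).

By (3.19), we may choose $l_0$ so that $\operatorname{res}_n(\hat c^{[l]})\le\epsilon_0/3$. In part 2, a global minimizer $c$ satisfies $f(c)\le f(\hat c^{[l]})$, so
$$\operatorname{res}_n(c)\le\operatorname{res}_n(\hat c^{[l]})+2\epsilon\le\epsilon_0 .$$
Part 1 with $c'=\hat c^{[l]}$, together with (3.19), proves part 2. In part 3, every global minimizer has $\mu(c)=\mu(\hat c^{[l]})$, so part 1 gives $c=\hat c^{[l]}$. ∎

### 3.6 The square case

**Proof of Theorem 2.2.** Let $y_n$ be the truncation of $F(\hat c)$ to its first $n$ entries. System (2.1) is equivalent to $F_n(c)=y_n$. By (3.19),
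$$\|y_n-F_n(\hat c)\|\le\operatorname{res}_n(\hat c^{[n]})+\tau_n\le C(\tau_n+n^{-1}\log n).$$
For large $n$, Lemma 3.6(b) gives exactly one solution $c_*$ in $\mathcal B$, and it gives the error bound.

Consider the polynomial map
$$G:\mathbb R^n\to\mathbb R^n,\qquad G(c):=\big(\operatorname{tr}A(c),\operatorname{tr}A(c)^2,\dots,\operatorname{tr}A(c)^n\big).$$
Its second component is nonnegative and tends to infinity with $\|c\|$. So $G$ is proper and not surjective, and its Brouwer degree is zero.

The Jacobian $\mu'(c_*)$ is invertible, because it is a diagonal block of the block diagonal operator $F_n'(c_*)$. The eigenvalues $\mu_j(c_*)$ are distinct, so $G'(c_*)$ is invertible by the Vandermonde formula. If $c_*$ were the only preimage of $G(c_*)$, the degree would be $\pm1$. Hence there is another preimage. The first $n$ power sums determine the spectrum, so this preimage also solves (2.1).

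Finally, by (3.20), for each $M_0$ and all large $n$ there is no solution outside $\mathcal B$ of norm at most $M_0$. ∎

## 4 Examples

**Example 4.1.** For $q=0$, the effect of the extra eigenvalue is already visible for small $n$. Let $n\ge2$ and $c\in\mathbb R^{n-1}$, and suppose that $A(c)$ has the spectrum $\{1,4,\dots,n^2\}$. Inequalities (3.2) and (3.4) hold for every $n$, here with $\rho=\beta=0$. They give $w=0$ and then $S_t=0$ for all $t$. Hence $c=0$. In contrast, for $l=n=3$ and $c=(-4,0,4)$, the matrix
$$A(c)=\begin{bmatrix}5&0&-4\\0&4&0\\-4&0&5\end{bmatrix}$$
has the spectrum $\{1,4,9\}$.

**Example 4.2.** The test problem of [13, Example 4.2] has $\hat c_p=192/(\pi^4p^4)$ and $\lambda^*=\mu(\hat c^{[l]})$. By Theorem 2.1, it has a unique global minimizer whenever $l_0\le l<n$. The method of [13] decreases the function
$$h(c,Q)=\tfrac12\|A(c)-Q\operatorname{diag}(\lambda^*)Q^T\|_F^2,\qquad Q^TQ=I .$$
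The Hoffman–Wielandt inequality gives $f(c)\le h(c,Q)$. Therefore, whatever the starting point, every iterate with $\sqrt{2h(c,Q)}\le\epsilon_0/2$ satisfies
$$\|c-\hat c^{[l]}\|\le C\sqrt{2h(c,Q)},$$
with $C$ independent of $l$ and $n$. If the exact eigenvalues $\lambda_j(q)$ are prescribed instead, every global minimizer has error $O(l^{-7/2}+n^{-1}\log n)$.

## 5 Conclusions

For every real symmetric potential in $L^2$ with mean zero, fitting $n$ Ritz eigenvalues with $l\le n-1$ Fourier coefficients gives stable global minimizers, which converge as $l\to\infty$. With $l=n$, a convergent solution exists for large $n$, but so does a divergent one. Our constants depend on the potential and have not been made explicit. The results concern points with small residual, and they do not assert that a particular iteration reaches such a point.

## References

[1] A. L. Andrew, Solving inverse Sturm–Liouville problems: theory and practice, *ANZIAM J.* 58 (2017), C124–C136.

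[2] J. Ben-Artzi, M. Marletta and F. Rösler, On the complexity of the inverse Sturm–Liouville problem, arXiv:2203.13078.

[3] X. Chen and M. T. Chu, On the least squares solution of inverse eigenvalue problems, *SIAM J. Numer. Anal.* 33 (1996), 2417–2430.

[4] O. H. Hald, The inverse Sturm–Liouville problem and the Rayleigh–Ritz method, *Math. Comp.* 32 (1978), 687–705.

[5] O. H. Hald, The inverse Sturm–Liouville problem with symmetric potentials, *Acta Math.* 141 (1978), 263–291.

[6] R. O. Hryniv, Analyticity and uniform stability of the inverse singular Sturm–Liouville spectral problem, arXiv:1101.5426.

[7] R. Killip and B. Simon, Sum rules and spectral measures of Schrödinger operators with $L^2$ potentials, *Ann. of Math.* 170 (2009), 739–782.

[8] R. Killip, M. Vişan and X. Zhang, Low regularity conservation laws for integrable PDE, *Geom. Funct. Anal.* 28 (2018), 1062–1090.

[9] V. A. Marchenko, *Sturm–Liouville Operators and Applications*, Birkhäuser, Basel, 1986.

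[10] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*, Academic Press, Boston, 1987.

[11] N. Röhrl, A least squares functional for solving inverse Sturm–Liouville problems, arXiv:math/0502407.

[12] A. M. Savchuk and A. A. Shkalikov, Inverse problems for Sturm–Liouville operators with potentials from Sobolev spaces. Uniform stability, arXiv:1010.5916.

[13] T.-T. Yao, Z.-J. Bai, X.-Q. Jin and Z. Zhao, A preconditioned Riemannian Gauss–Newton method for least squares inverse eigenvalue problems, arXiv:1806.06327.
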